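# The Limits of Sequential Minimization for Bi-level Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential minimization replaces a Bi-Level Optimization (BLO) problem by a sequence of penalized problems and recovers the answer in the limit. We determine for which types of BLO a convergent scheme exists, and exactly how many nested limits it needs. The main result is negative: the optimal value of optimistic BLO with lower-level constraints is not a Borel function of the data. No method therefore converges to it on all instances, even with exact global solvers, randomization and any number of nested limits. This holds with three variables in total, linear objectives and one smooth convex constraint. With lower-level constraints alone, the pessimistic value needs exactly two limits, so it is strictly easier. Pessimistic *solutions*, however, cannot be approximated even when they are unique and there are no functional constraints. On the positive side, we give a scheme for all types on compact boxes that needs neither a constraint qualification nor semicontinuity. It uses two limits when the data are analytic in the lower-level variable and one when they are jointly analytic. Finally, on unbounded domains we exhibit a problem written with polynomials and sines whose unique solution decides every sentence of arithmetic.

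## 1 Introduction

Hyper-parameter optimization, meta learning and adversarial training all choose one block of variables while a second block is determined by a training problem. Their common model is the Bi-Level Optimization (BLO) problem

$$
\text{“}\min_{x\in X}\text{”}\ F(x,y)\quad\text{s.t.}\quad H(x,y)\le0,\quad y\in S(x):=\operatorname*{argmin}_{z\in Y}\{f(x,z):h(x,z)\le0\}.\tag{1}
$$

Here $F,H$ are the Upper-Level (UL) objective and constraints, and $f,h$ are the Lower-Level (LL) ones. Since $S(x)$ may contain several points, Eq. (1) has two standard readings. The optimal value of *optimistic* BLO is

$$
v=\inf\{F(x,y):x\in X,\ y\in S(x),\ H(x,y)\le0\},\tag{2}
$$

and that of *pessimistic* BLO is

$$
v=\inf\{\varphi^p(x):x\in X,\ H(x,y)\le0\ \ \forall y\in S(x)\},\qquad \varphi^p(x):=\max_{y\in S(x)}F(x,y).\tag{3}
$$

Liu, Liu, Zeng, Zhang and Zhang [1] proposed to treat all these problems by one method, Bi-level Value-Function-based Sequential Minimization (BVFSM). Following Fiacco and McCormick [2], it solves a sequence of penalized problems. The guarantee sought is modest: every sub-problem is solved globally, and only convergence in the limit is required. It is stated in [1] for optimistic, constrained and pessimistic BLO without LL convexity.

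The constrained and pessimistic cases are more delicate than this suggests. The proof in [1] treats a single LL constraint, and recent results on convergence to pessimistic solutions assume that $\varphi^p$ is lower semicontinuous [9], [10]. Such restrictions might be artifacts of the penalties used. Known hardness results do not settle this, because they concern finite running times or particular relaxations, and even the halting problem can be solved in the limit.

We therefore ask which types of BLO admit *any* convergent scheme. Our contributions are the following.

- We prove that the optimal value is not a Borel function of the data for smooth optimistic BLO with LL constraints, and for smooth pessimistic BLO with UL constraints. We find the exact number of limits needed for all eight types of BLO in three regularity classes (Theorem 3 and Table 1).
- We prove that no scheme approximates pessimistic solutions, even unique solutions of problems with a convex LL and no functional constraints (Theorem 4). The pessimistic and multi-constraint guarantees of [1] thus fail as stated, and no change of algorithm restores them. We also show that no multiplier rule characterizes optimality in constrained BLO (Corollary 1).
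- We give schemes attaining the finite bounds (Theorem 1 and Proposition 2). We show that a transfinite repetition of sequential minimization finds the value of every instance, and that no countable bound on the number of rounds suffices (Theorem 2).
- We show that on unbounded domains the obstruction occurs for closed-form data built from integer polynomials and sines (Theorem 5).

## 2 Related Works

**Convergent schemes.** The value-function reformulation [3] writes LL optimality as $f(x,y)\le f^*(x)$, where $f^*$ is the LL optimal value. Relaxing or penalizing this inequality gives convergent methods when $f^*$ is continuous [1], [4]. Approximation of pessimistic values goes back to Loridan and Morgan [5], and pessimistic UL constraints are treated in [6] under additional conditions. The reformulation in which the leader carries a feasible LL point is due to Zeng [7] and to Lampariello, Sagratella and Stein [8], and we use it below. Cao et al. [9] and Parra and Salas [10] obtain convergence to pessimistic solutions under lower semicontinuity. Our positive results also borrow two ideas: exact penalties from the Łojasiewicz inequality [11], and exact penalization of the inner problem of a generalized semi-infinite program [12].

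**Hardness of BLO.** Multi-level linear programs climb the polynomial hierarchy [13]. Finite-time lower bounds for convex LL problems appear in [15], and [16] shows that nearly feasible LL points can give very wrong bilevel solutions. The closest work is that of Bolte, Le, Pauwels and Vaiter [14]. They represent general lower semicontinuous functions as value functions of smooth BLO, remark that non-Borel constraint sets can arise, and prove $\Sigma_2^p$-hardness for polynomial data. Like them, we encode wild sets as zero sets of smooth functions. Our subject is different, namely the dependence of the answer on the data. Wild geometry alone does not prevent convergence, as the first row of Table 1 shows. Undecidability for integer programs and for formulas with sines is classical [17], [18], but it occurs at the level of the halting problem.

**Counting limits.** Classifying numerical problems by the number of limits they need is the idea of Hansen's solvability complexity index [19]. Our version for continuous approximations is the Baire hierarchy. The tools on trees and Borel sets are classical [20], and the underlying covering problem goes back to Hurewicz. In analysis, a comparable result is that antidifferentiation is not a Borel operation [21].

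## 3 The Proposed Schemes

Except in Remark 2 and Section 5, we work in the following setting.

**Assumption 1.**

1. $X=[0,1]^m$ and $Y=[0,1]^n$.
2. The data $D=(F,f,H,h)$ are $C^\infty$ on $X\times Y$, and $F$ is scaled so that $|F|\le1$.
3. The LL problem is feasible for every $x$, and the UL problem is feasible.

### 3.1 A Common Single-level Reformulation

For a vector $a$, write $a^+=\max\{0,a_1,a_2,\dots\}$. We define a decision variable $w$ in a box $W$, an objective $c(w)$, and nonnegative continuous functions $e(w)$, $r(w,z)$ and $q(w,z)$, where $z\in Y$.

For optimistic BLO, let $w=(x,y)\in X\times Y$ and

$$
\begin{aligned}
c&=F(x,y), & e&=h^+(x,y)+H^+(x,y),\\
r&=h^+(x,z), & q&=\min\{1,(f(x,y)-f(x,z))^+\}.
\end{aligned}
$$

For pessimistic BLO, let $w=(x,y,t)\in X\times Y\times[-1,1]$ and

$$
\begin{aligned}
c&=t, & e&=h^+(x,y),\\
r&=h^+(x,z)+(f(x,z)-f(x,y))^+, & q&=\min\{1,(F(x,z)-t)^++H^+(x,z)\}.
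\end{aligned}
$$

In both cases, set

$$
M=\{w\in W:\ e(w)=0,\ \text{and } r(w,z)=0\Rightarrow q(w,z)=0\ \text{ for all } z\in Y\}.\tag{4}
$$

**Proposition 1.** We have $v=\inf_Mc$. The infimum is attained if and only if the BLO problem has a solution, and every minimizer yields a solution.

*Proof.* In the optimistic case, $M$ is the feasible set of Eq. (2).

In the pessimistic case, let $(x,y,t)\in M$. Since $y$ is LL feasible, every $z\in S(x)$ has $r=0$, and hence $q=0$. So $x$ is feasible in Eq. (3) and $\varphi^p(x)\le t$. Conversely, if $x$ is feasible and $y\in S(x)$, then $\{z:r=0\}=S(x)$, so $(x,y,\varphi^p(x))\in M$. ∎

### 3.2 Sequential Minimization with Two Parameters

The set $M$ need not be closed, so limits of approximately feasible points may be infeasible. We approximate $M$ from inside. For real $\ell,k\ge1$, define

$$
R_\ell(w)=e(w)+\max_{z\in Y}\big(q(w,z)^\ell-\ell\,r(w,z)\big)^+,\qquad M_\ell=\{w:R_\ell(w)=0\},\tag{5}
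$$

and solve

$$
v_{\ell,k}=\min_{w\in W}\{c(w)+kR_\ell(w)\}.\tag{6}
$$

Let $w_{\ell,k}$ be any minimizer. The scheme lets $k\to\infty$ first and $\ell\to\infty$ afterwards. As in BVFSM, each sub-problem contains one inner value function and has no functional constraints.

### 3.3 Extension for Arbitrary Smooth Data

For general smooth data, the sets $M_\ell$ need not exhaust $M$. We then relax the problem, keep only the limit points of the relaxation, and repeat on that smaller set. Let

$$
\Gamma(w)=\sup\{q(w,z):z\in Y,\ r(w,z)=0\},\qquad\sup\emptyset:=0,
$$

so that $M=\{e=0,\ \Gamma=0\}$. For ordinals $\alpha$, define

$$
W_0=\{e=0\},\qquad W_{\alpha+1}=\bigcap_{\varepsilon>0}\operatorname{cl}\{w\in W_\alpha:\Gamma(w)<\varepsilon\},\tag{7}
$$

and take intersections at limit ordinals. Put $v^{(\alpha)}=\min_{W_\alpha}c$. By compactness,

$$
v^{(\alpha+1)}=\lim_{\varepsilon\downarrow0}\ \inf\{c(w):w\in W_\alpha,\ \Gamma(w)<\varepsilon\},
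$$

so each round is one sequential minimization. For optimistic BLO, the first round is the usual relaxation $f(x,y)<f^*(x)+\varepsilon$.

## 4 Theoretical Analysis

Instances carry the $C^\infty$ topology.

**Definition 1.** A *scheme of height $N$* for a class $\mathcal C$ of instances is a family of continuous maps $A_{k_1,\dots,k_N}:\mathcal C\to\mathbb R$ such that

$$
v(D)=\lim_{k_1\to\infty}\cdots\lim_{k_N\to\infty}A_{k_1,\dots,k_N}(D)\qquad\text{for all }D\in\mathcal C.
$$

Inner limits may be infinite. The *height* of $\mathcal C$ is the least such $N$. We write *height $\infty$* for the stronger statement that $v$ is not a Borel function on $\mathcal C$.

**Remark 1.** The optimal value of a penalized min or min-max problem, such as Eq. (6), is continuous in $D$. Finite heights therefore count the parameters that must be sent to their limits one after another.

Height $\infty$ excludes much more. Evaluation of the data and their derivatives is Borel, and Borel maps are closed under composition, exact comparisons, branching, limits and expectations. They are also closed under global minimization of continuous functions over closed sets defined by continuous constraints, with minimizers chosen by a measurable rule [24, Theorem 14.37]. Any method assembled from these operations, including any fixed countable tower of limits, has a Borel output.

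Proofs of the lemmas are given in Appendix A.

### 4.1 Convergence Analysis

**Lemma 1.** Let $c$ and $R\ge0$ be continuous on a compact set. As $k\to\infty$, $\min(c+kR)$ increases to $\min\{c:R=0\}$, with $\min\emptyset=+\infty$. If this limit is finite, the minimizers of $c+kR$ approach $\operatorname{argmin}\{c:R=0\}$ uniformly.

We call $D$ *analytic in $y$* if $D(x,\cdot)$ is real analytic near $Y$ for each $x$. We call it *jointly analytic* if it is real analytic near $X\times Y$.

**Lemma 2.** The sets $M_\ell$ are compact, increase with $\ell$, and lie in $M$. If $D$ is analytic in $y$, their union is $M$.

**Theorem 1 (Convergence for all types of BLO).** Consider optimistic or pessimistic BLO with arbitrary UL and LL constraints.

1. If $D$ is analytic in $y$, then $v=\lim_\ell\lim_kv_{\ell,k}$. If a solution exists, then for all large $\ell$ every accumulation point of $(w_{\ell,k})_k$ minimizes $c$ on $M$.
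2. Let $k_\ell$ be the $\ell$-fold iterated exponential of the integer $\ell$. If $D$ is jointly analytic, then $v=\lim_\ell v_{\ell,k_\ell}$. If a solution exists, then $\operatorname{dist}(w_{\ell,k_\ell},\operatorname{argmin}_Mc)\to0$.

*Proof.* (1) By Lemma 1, $\lim_kv_{\ell,k}=v_\ell:=\min_{M_\ell}c$. By Lemma 2 and Proposition 1, $v_\ell\downarrow v$. A minimizer of $c$ on $M$, if there is one, lies in $M_\ell$ for large $\ell$. For such $\ell$ we have $\operatorname{argmin}_{M_\ell}c\subset\operatorname{argmin}_Mc$, and Lemma 1 gives the second claim.

(2) Take real $\ell$ so large that $M_\ell\ne\emptyset$. Let $K(\ell)$ be the infimum of those $K\ge1$ such that, for all $k\ge K$,

- $v_{\ell,k}\ge v_\ell-1/\ell$, and
- every minimizer in Eq. (6) is within $1/\ell$ of $\operatorname{argmin}_{M_\ell}c$.

Lemma 1 shows that $K(\ell)$ is finite. Since $q^\ell=\exp(\ell\log q)$ for $q>0$, the function $K$ is first-order definable in $\mathbb R_{\mathrm{an,exp}}$, the real field with restricted analytic functions and the exponential. Every such function of one variable is eventually bounded by a fixed iterate of $\exp$ [23]. Hence $k_\ell>K(\ell)$ for large $\ell$, and the claims follow from the proof of (1). ∎

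Some types need no analyticity. The next statement uses the classical arguments of [4], [5], [7].

**Proposition 2.** Let Assumption 1 hold.

1. For optimistic BLO without LL constraints, $v=\lim_k\min_{x,y}\{F+k(H^++f-f^*)\}$.
2. For pessimistic BLO without UL constraints, put $\Theta_\ell(x,y)=\max_{z\in Y}\{F(x,z)-\ell r\}$. Then
$$
v=\lim_\ell\lim_k\min_{x,y}\{\Theta_\ell(x,y)+kh^+(x,y)\}.
$$
If there are no LL constraints either, the inner limit disappears.

*Proof.* In (1), $f^*$ is continuous and Lemma 1 applies.

In (2), $r$ does not depend on $t$, and the inner limit is the minimum of $\Theta_\ell$ over $\{h\le0\}$. At each point of this set, Lemma 1 gives $\Theta_\ell\downarrow\max\{F(x,z):r=0\}$. This limit is at least $\varphi^p(x)$, with equality when $y\in S(x)$. Exchanging the infimum over $\ell$ with that over $(x,y)$ finishes the proof. ∎

To analyze Eq. (7), and for all the impossibility results, we need one family of instances.

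A *tree* is a set $T$ of finite sequences from $\mathbb N=\{0,1,\dots\}$ that is closed under taking initial segments. Write $|s|$ for the length of $s$, and $si$ for $s$ followed by $i$. A *branch* of $T$ is an infinite sequence whose finite initial segments all lie in $T$. With the product topology on their indicator functions, trees form a compact metrizable space $\mathrm{Tr}$.

Attach an open interval to each finite sequence. Let $I_\emptyset=(0,1)$, and if $I_s=(a,a+\delta)$, let

$$
I_{si}=\big(a+2^{-i-2}\delta,\ a+2^{-i-1}\delta\big).
$$

Intervals with the same $|s|$ are disjoint, and $\operatorname{cl}I_{si}\subset I_s$. With $2^{-\infty}=0$, define

$$
d_T(x)=\#\{s\in T:x\in I_s\},\qquad u_T(x)=2^{-d_T(x)},\qquad G_T=\{x\in[0,1]:u_T(x)=0\}.
$$

**Lemma 3.** Sending a branch to the common point of its intervals is a bijection from the branches of $T$ onto $G_T$. Moreover, for each $\sigma>1$ there is a continuous map $T\mapsto g_T$ from $\mathrm{Tr}$ to $C^\infty([0,1]\times\mathbb R^2)$ with the following properties. Each $g_T$ is nonnegative, convex in $y$ and of Gevrey order $\sigma$, and

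$$
g_T(x,y)=0\iff y_1\le u_T(x)\,y_2\qquad\text{for }y\in[0,1]^2.\tag{8}
$$

Gevrey order $\sigma$ means that derivatives of order $j$ are locally bounded by $C^{j+1}(j!)^\sigma$. Order $1$ is analyticity.

Our basic instance is the optimistic problem

$$
\min_{x\in[0,1],\,y}\ y_2\quad\text{s.t.}\quad y\in\operatorname*{argmin}_{z\in[0,1]^2}\{-z_1:g_T(x,z)\le0\}.\tag{9}
$$

The follower maximizes $z_1$ over a triangle of width $u_T(x)$. If the width is positive, its only response is $(u_T(x),1)$. If the width is zero, the whole segment $\{0\}\times[0,1]$ is optimal. Thus the optimal value is attained, and

$$
v=\begin{cases}0,&\text{if $T$ has a branch},\\1,&\text{otherwise.}\end{cases}\tag{10}
$$

**Theorem 2 (Transfinite convergence).** For every instance there is a countable ordinal $\alpha$ with $W_\alpha=\operatorname{cl}M$, and hence $v^{(\alpha)}=v$. For every countable $\alpha$ there is an instance of Eq. (9) with $v^{(\alpha)}=0$ and $v=1$.

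*Proof.* The sets $W_\alpha$ are compact, decreasing, and contain $M$. Since $W$ has a countable base, $W_{\alpha+1}=W_\alpha$ for some countable $\alpha$. The function $\Gamma$ is upper semicontinuous, because $Y$ is compact and $q,r$ are continuous. So each set $\{w\in W_\alpha:\Gamma(w)<1/j\}$ is open and dense in $W_\alpha$. Their intersection is $M$, which is dense in $W_\alpha$ by Baire's theorem.

For the second claim, let $T$ have no branch. Its nodes have ordinal ranks $\operatorname{rk}(s)=\sup\{\operatorname{rk}(si)+1:si\in T\}$. We show by induction on $\alpha$ that

$$
\operatorname{rk}(s)\ge\omega\alpha\quad\Longrightarrow\quad W_\alpha\cap\big(\operatorname{cl}I_s\times\{(0,0)\}\big)\ne\emptyset.
$$

This is clear for $\alpha=0$, and it passes to limit ordinals by compactness.

Suppose $\operatorname{rk}(s)\ge\omega\alpha+\omega$. For each $j\ge1$, the node $s$ has a descendant $s_j\in T$ of length $|s|+j$ and rank at least $\omega\alpha$. By induction, $(x_j,0,0)\in W_\alpha$ for some $x_j\in\operatorname{cl}I_{s_j}$. This point lies in the interval of every proper ancestor of $s_j$, so

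$$
\Gamma(x_j,0,0)=u_T(x_j)\le2^{-j}.
$$

Any accumulation point of $(x_j,0,0)$ therefore lies in $W_{\alpha+1}$ and in $\operatorname{cl}I_s\times\{(0,0)\}$.

Trees without branches have roots of arbitrarily large countable rank. Choosing $\operatorname{rk}(\emptyset)\ge\omega\alpha$ gives $v^{(\alpha)}=0$, whereas $v=1$ by Eq. (10). ∎

### 4.2 Complexity Analysis

We now turn to arbitrary schemes. A *Souslin* set is a projection of a Borel set in a product of Polish spaces. (The more common name is "analytic set".) We use four classical facts from [20].

- **(F1)** A real-valued pointwise limit of continuous functions on a nonempty compact metric space has a point of continuity (24.14).
- **(F2)** The set of trees with a branch is not Borel, and its complement is not Souslin (27.1 and 14.11).
- **(F3)** Every Borel subset of $\{0,1\}^{\mathbb N}$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection (13.7).
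- **(F4)** The Borel hierarchy is strict (22.4). Hence no single Borel set has all Borel subsets of $\{0,1\}^{\mathbb N}$ among its continuous preimages.

**Table 1.** The exact number of nested limits needed for the optimal value.

| Type | Functional constraints | Jointly analytic | Analytic in $y$ | $C^\infty$ |
|---|---|:-:|:-:|:-:|
| Optimistic | none, or UL only | 1 | 1 | 1 |
| Pessimistic | none | 1 | 1 | 1 |
| Pessimistic | LL only | 1 | 2 | 2 |
| Optimistic | LL only, or both | 1 | 2 | $\infty$ |
| Pessimistic | UL only, or both | 1 | 2 | $\infty$ |

**Theorem 3 (Classification of BLO).** For all $m\ge1$ and $n\ge2$, the heights are those in Table 1. The lower bounds $2$ hold for data affine in $y$. The entries $\infty$ hold for convex LL problems with data of any prescribed Gevrey order $\sigma>1$.

*Proof.* The upper bounds are Theorem 1 and Proposition 2. For the lower bounds we use $m=1$, $n\le2$ and at most one constraint. Dummy variables and trivial constraints give the remaining cases.

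*At least one limit.* Take $F=y_1$ and $f=\varepsilon y_1$. In either model, $v=0$ for $\varepsilon>0$ and $v=1$ for $\varepsilon<0$. So $v$ is not continuous.

*At least two limits.* Let $\theta\ge0$ be smooth and positive exactly on $(0,\infty)$. For $\xi\in\{0,1\}^{\mathbb N}$, put

$$
a_\xi(x)=\sum_{j\ge1}2^{-j}\xi_j\,\theta(x-1/j).
$$

This function depends continuously on $\xi$ in $C^\infty$, and it vanishes at $0$. It has a zero in $(0,1]$ exactly when $\xi$ is eventually zero.

For the rows with LL constraints, take

$$
F=\tfrac12(1-y_1+y_2),\qquad f=-y_1-y_2,\qquad h=a_\xi(x)y_1+xy_2.
$$

The LL solution is unique, with $y_1=\mathbf 1[a_\xi(x)=0]$ and $y_2=\mathbf 1[x=0]$. In both models, $v=0$ if $\xi$ is eventually zero, and $v=1/2$ otherwise.

For pessimistic BLO with only UL constraints, take $F=y_1$, $f=xy_1$ and $H=a_\xi(x)$. Then $\varphi^p(x)=\mathbf 1[x=0]$. So $v=0$ if $\xi$ is eventually zero, and $v=1$ otherwise.

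The eventually zero sequences and their complement are both dense. In each example, $v$ is therefore nowhere continuous in $\xi$, and (F1) excludes height one.

*Height $\infty$.* The instance in Eq. (9) depends continuously on $T$. If $v$ were Borel, Eq. (10) would make the set of trees with a branch Borel, contrary to (F2).

For pessimistic BLO with a UL constraint, take $F=-x$, $f=g_T$ and $H=xy_1$. Then $S(x)$ is the triangle in Eq. (8), and the feasible set of Eq. (3) is $\{0\}\cup G_T$. So $v<0$ exactly when $T$ has a branch, and (F2) applies again. ∎

Since the value in Eq. (10) is $0$ or $1$, every Borel estimate of it has error at least $1/2$ on some instance.

The pessimistic *value* needs only one limit when there are no functional constraints. We show next that *solutions* behave differently.

**Lemma 4.** For every Borel set $B\subset\{0,1\}^{\mathbb N}$ there is a continuous map $\xi\mapsto T(\xi)\in\mathrm{Tr}$ such that $T(\xi)$ has exactly one branch. This branch starts with $0$ if $\xi\in B$, and with $2$ otherwise.

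**Theorem 4 (Solutions cannot be approximated).** Let $m=1$ and $n=2$, and consider either of the following classes:

1. pessimistic BLO with a convex LL objective and no functional constraints;
2. optimistic or pessimistic BLO with a strongly convex quadratic LL objective and one convex LL constraint.

Keep only the instances with a unique solution $x^*$ and no other local solution. Let $A(D,\zeta)\in\mathbb R$ be jointly measurable in the instance $D$, with its Borel structure, and in a random seed $\zeta$. Then on some such instance,

$$
\mathbb P\big[\,|A(D,\zeta)-x^*|\ge1/16\,\big]\ge1/2.
$$

*Proof.* Let $T$ be a nonempty tree, and let $F=(1+x)y_1/2$. In case (1), take $f=g_T$. In case (2), take $f=\|y-(1,1)\|^2$ and $h=g_T$, so that $S(x)=\{(u_T(x),1)\}$. Call this instance $D_T$. In both cases the leader minimizes

$$
\varphi(x)=(1+x)\,u_T(x)/2.
$$

No point outside $G_T$ is a local minimizer. Indeed, let $0<x<1$ with $d_T(x)<\infty$, and let $s\in T$ be the longest node with $x\in I_s$. Every $x'<x$ in $I_s$ has $u_T(x')\le u_T(x)$, so $\varphi(x')<\varphi(x)$. The endpoints are not local minimizers either, because $u_T=1$ there and $u_T\le1/2$ inside. Hence, if $T$ has exactly one branch, $D_T$ belongs to the stated class and $G_T=\{x^*\}$.

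Suppose that the conclusion fails for some $A$. Among trees with exactly one branch, those satisfying

$$
\mathbb P[A(D_T,\zeta)>3/16]>1/2
$$

form the trace of a Borel set $E\subset\mathrm{Tr}$. If the branch starts with $0$, then $x^*\in(1/4,1/2)$, so $T\in E$. If it starts with $2$, then $x^*\in(1/16,1/8)$, so $T\notin E$. By Lemma 4, every Borel subset of $\{0,1\}^{\mathbb N}$ is a continuous preimage of $E$. This contradicts (F4). ∎

Taking $A=\limsup_kx_k$ shows that no sequence of Borel iterates $x_k(D)$ accumulates only at solutions, or even only at local solutions, on all these instances.

**Remark 2 (Consequences for BVFSM).** In [1], $y$ ranges over $\mathbb R^n$, $F$ is level-bounded, and $0$ must not be a local optimal value of any individual LL constraint. Our examples fit this setting.

In Eq. (9), write the box as linear constraints. Replace $g_T\le0$ by the pair $g_T-y_0\le0$, $y_0\le0$, with a new variable $y_0$. Each constraint now has a nonvanishing gradient in $y$. Finally, add to $F$ a coercive term that vanishes on the LL feasible set. The problem is unchanged, and Assumption 1 of [1] holds. So Theorem 1 of [1], which is proved for one LL constraint, does not extend to several under that assumption, for any scheme.

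In Theorem 4(1), add $\theta(-y_1)+\theta(-y_2)+\theta(y_2-1)$ to $f$, with $\theta$ as in the proof of Lemma 3. Minimization over $\mathbb R^2$ then gives the same $S(x)$, and $F$ may be altered freely outside the box. So the convergence to pessimistic solutions asserted in Corollary 1 of [1] cannot hold for any scheme either.

The same construction limits optimality conditions. Call a condition *of certificate type* if it reads "there exists $\lambda\in\Lambda$ with $(D,x,y,\lambda)\in\mathcal B$", where $\Lambda$ is a Polish space and $\mathcal B$ is a Borel set. This covers KKT and Fritz John conditions, their sequential versions, and conditions whose multipliers are measures or continuous functions.

**Corollary 1 (No exact multiplier rule).** Consider smooth optimistic BLO with linear objectives and one convex LL constraint. Suppose that a condition of certificate type holds at every unique global solution. Then it also holds at some feasible point where the feasible set has a tangent direction of strict descent. In particular, no such condition characterizes global optimality, local optimality or B-stationarity.

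*Proof.* Given $T$, let $\widehat T$ consist of a root and a copy of $T$ below each $i\in\mathbb N$. Take

$$
F=y_2-x/2,\qquad f=-y_1,\qquad h=g_{\widehat T}+\theta(y_1-xy_2),
$$

with $\theta$ as in the proof of Lemma 3. The triangle now has width $\min\{x,u_{\widehat T}(x)\}$, so the origin is feasible.

If $T$ has no branch, every feasible point with $x>0$ has $y_2=1$, and the origin is the unique global solution. If $T$ has a branch, each interval $I_{(i)}$ contains a point $x_i\in G_{\widehat T}$. The points $(x_i,0,0)$ are feasible and tend to the origin, so $(1,0,0)$ is a tangent direction of strict descent.

The trees for which the condition holds at the origin form a Souslin set. This set contains all trees without a branch. By (F2), it also contains a tree with a branch. ∎

## 5 Explicit Examples

The functions $g_T$ are infinite sums of bumps. When $y$ is unbounded, as in [1], the same obstruction occurs for finite formulas. We need only polynomials and sines, the ingredients of the test problems in [1].

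Recall that a set of integers is $\Sigma^1_1$-complete if it is computably equivalent to deciding whether a computable tree has a branch. Such a set is not arithmetical, so finitely many limits of a computable function cannot decide it.

**Theorem 5 (Closed-form instances).** There are an integer $n$ and a polynomial $Q$ with integer coefficients with the following property. For $\nu\in\mathbb N$, put

$$
g_\nu(x,y)=Q(\nu,x,y,\sin\pi y_1,\dots,\sin\pi y_n),
$$

and consider, with $x\in[0,1]$ and $y,z\in\mathbb R^n$,

$$
\min_{x,y}\ \|y\|^2\quad\text{s.t.}\quad y\in\operatorname*{argmin}_z\{-z_1:g_\nu(x,z)\le0\},\tag{11}
$$

$$
\min_x\max_y\ y_1\quad\text{s.t.}\quad y\in\operatorname*{argmin}_z\,g_\nu(x,z).\tag{12}
$$

For each of these two families:

1. The optimal value is $0$ or at least $1$, and the set of $\nu$ with value $0$ is $\Sigma^1_1$-complete. Hence no computable rational function of $(\nu,k_1,\dots,k_N)$ has the optimal value as its iterated limit, for any $N$.
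2. For $\nu=0$ the optimal $x^*$ is unique. The truth of every sentence of first-order arithmetic can be computed from approximations to $x^*$.

**Lemma 5.** The set $[0,1]\setminus G_T$ is the union of the following closed intervals with rational endpoints: $\{0\}$, the closed right halves of all the $I_s$, and the intervals $\operatorname{cl}I_s$ with $s\notin T$.

*Proof of Theorem 5.* Kleene's normal form gives a uniformly decidable sequence of trees $T_\nu$ such that $\{\nu:T_\nu\text{ has a branch}\}$ is $\Sigma^1_1$-complete [26, Chapter I].

The set $\emptyset^{(\omega)}$, which computes arithmetical truth, is the unique set satisfying a certain $\Pi^0_2$ condition [26, Section II.4]. Pairing it with the least witnesses for that condition gives the unique branch of a decidable tree. We place this tree at the start of the sequence as $T_0$.

Consider the integer tuples $(\nu,y_4,y_5,y_6)$ with $y_6\ge1$ for which $[y_4/y_6,\ y_5/y_6]$ is one of the intervals of Lemma 5 for $T_\nu$. They form a computably enumerable set. By the Davis–Putnam–Robinson–Matiyasevich theorem [25], there is an integer polynomial $P$ such that a tuple belongs to this set exactly when $P(\nu,y_4,\dots,y_n)=0$ for some integers $y_7,\dots,y_n$. Define

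$$
\begin{aligned}
g_\nu(x,y)=y_1^2\Big[&(y_1-1)^2+(y_6x-y_4-y_2^2)^2+(y_5-y_6x-y_3^2)^2\\
&+P(\nu,y_4,\dots,y_n)^2+\sum_{i=4}^n\sin^2\pi y_i\Big].
\end{aligned}
$$

This function is nonnegative and vanishes whenever $y_1=0$. Any other zero has $y_1=1$. Such a zero exists exactly when $x$ lies in one of the enumerated intervals, that is, when $x\notin G_{T_\nu}$.

In both problems, the leader's cost is therefore $0$ for $x\in G_{T_\nu}$ and at least $1$ elsewhere. With Lemma 3 this proves (1).

For $\nu=0$, the set $G_{T_0}$ is a single point $x^*$. At each level, sufficiently accurate approximations to $x^*$ identify the open interval $I_s$ containing it. They therefore compute the branch of $T_0$, which proves (2). ∎

## 6 Conclusions

We have determined how many limits the optimal value of BLO requires, for every combination of model and constraints. For smooth data without further assumptions, solutions can be approximated only for optimistic BLO without LL constraints. On compact boxes, analyticity restores convergence for all types, while no Gevrey order above one does.

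These are worst-case statements. The hard instances violate constraint qualifications or lower semicontinuity, and we do not claim that they are typical. Our positive schemes assume globally solved sub-problems, and we make no claim about their efficiency. The results show that convergence theorems for constrained and pessimistic BLO need a structural hypothesis beyond smoothness and convexity, whatever algorithm is used.

## Appendix A: Proofs of the Lemmas

### A.1 Lemma 1

The penalized minima increase with $k$ and do not exceed the constrained minimum. If they are unbounded, the constrained minimum is $+\infty$ and there is nothing more to prove.

Otherwise, any minimizers $w_k$ satisfy $R(w_k)=O(1/k)$. Every accumulation point $\bar w$ then satisfies $R(\bar w)=0$ and $c(\bar w)\le\lim_k\min(c+kR)$. So $\bar w$ is a constrained minimizer, and the values converge. This holds for every choice of minimizers along every sequence $k\to\infty$, which gives uniformity. ∎

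### A.2 Lemma 2

The function $R_\ell$ is continuous. It is nonincreasing in $\ell$, because $0\le q\le1$ and $r\ge0$. If $R_\ell(w)=0$, then $e(w)=0$ and $q^\ell\le\ell r$ for all $z$, so $w\in M$.

Now fix $w\in M$, and let $D$ be analytic in $y$. The functions $q(w,\cdot)$ and $r(w,\cdot)$ are continuous and subanalytic on the compact set $Y$, and $q$ vanishes wherever $r$ does. For such a pair, the Łojasiewicz inequality [22, Theorem 6.4] gives $a,C>0$ with $q^a\le Cr$ on $Y$. Hence $w\in M_\ell$ for $\ell\ge\max\{1,a,C\}$. ∎

### A.3 Lemma 3

Since intervals of the same level are disjoint, the nodes $s\in T$ with $x\in I_s$ form a chain. If $d_T(x)$ is finite, their lengths are $0,1,\dots,d_T(x)-1$. Otherwise they form a branch. Conversely, the intervals along a branch shrink to length zero, and each contains the closure of the next. They therefore have exactly one common point. This proves the first claim.

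Fix $1<\sigma'<\sigma$. Let $\theta$ vanish on $(-\infty,0]$ and be the $C^2$ function with

$$
\theta''(t)=\exp\big(-t^{-1/(\sigma'-1)}\big)\qquad\text{for }t>0.
$$

Then $\theta$ is smooth, convex, of Gevrey order $\sigma'$, and positive exactly on $(0,\infty)$.

For $I_s=(a,b)$, put $\beta_s(x)=\theta(x-a)\,\theta(b-x)$. This function is positive exactly on $I_s$ and has Gevrey order $\sigma'$. Hence

$$
N_s:=\sup_{j\ge0}\ \max_{[0,1]}|\beta_s^{(j)}|\big/(j!)^\sigma<\infty.
$$

There are countably many $s$, so we can choose $\lambda_s>0$ with $\sum_s\lambda_sN_s<\infty$. Define

$$
g_T(x,y)=\theta(y_1-y_2)+\sum_{s\in T}\lambda_s\,\beta_s(x)\,\theta\big(y_1-2^{-|s|-1}y_2\big).
$$

On bounded sets, the factors depending on $y$ satisfy Gevrey bounds that are uniform in $s$. So the series and all its derivatives converge locally uniformly, and uniformly in $T$. It follows that $g_T$ has Gevrey order $\sigma$ and depends continuously on $T$.

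Each term is nonnegative and convex in $y$. The sum vanishes exactly when $y_1\le y_2$ and $y_1\le2^{-|s|-1}y_2$ for every $s\in T$ with $x\in I_s$. For $y\in[0,1]^2$, the description of the chain above turns this into Eq. (8). ∎

### A.4 Lemma 4

By (F3), $B$ is the image of a closed set $C\subset\mathbb N^{\mathbb N}$ under a continuous injection $\psi$. Let $T_B(\xi)$ consist of the finite sequences $s$ that extend to some $\gamma\in C$ such that $\psi(\gamma)$ and $\xi$ agree in their first $|s|$ entries.

This is a tree. It depends continuously on $\xi$, because membership of $s$ is determined by finitely many entries of $\xi$. Since $C$ is closed and $\psi$ is continuous, its branches are exactly the $\gamma\in C$ with $\psi(\gamma)=\xi$. So it has one branch if $\xi\in B$, and none otherwise.

Construct $T_{B^c}(\xi)$ in the same way. Let $T(\xi)$ consist of a root, a copy of $T_B(\xi)$ below $0$, and a copy of $T_{B^c}(\xi)$ below $2$. ∎

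### A.5 Lemma 5

Let $x\in G_T$. At every level, $x$ lies in the open left half of an interval $I_s$ with $s\in T$. It lies in the closure of no other interval of that level, and $x\ne0$. So $x$ belongs to none of the listed intervals.

Conversely, suppose that $x$ belongs to none of them. Then $x\in I_\emptyset$. Whenever $x\in I_s$, we have $s\in T$, and $x$ lies in the open left half of $I_s$. That half is covered by the intervals $I_{si}$ and their right endpoints. The endpoints lie in listed intervals, so $x\in I_{si}$ for some $i$. By induction $d_T(x)=\infty$, that is, $x\in G_T$. ∎
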